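\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Wp}{\mathcal{W}^{+}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\qr}{\mathbb{Q}}
\newcommand{\Pent}{\leq_{\pr}}
\newcommand{\Peq}{\equiv_{\pr}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\sev}{\mathbin{{\div}\mkern-10mu{\div}}}
\newcommand{\again}[2]{\medskip\noindent\textbf{Proposition~\ref{#1}.} \emph{#2}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Representation Theorem for Belief Change
based on Knowledge Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\emph{Knowledge Measures} (KMs) tell how surprising a formula is under a
probability distribution. Straccia and Casini~\cite{SC24} showed that, for a
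fixed belief in a finite propositional language, the AGM contractions are
exactly the operators that minimise a KM over the remainders. Their proof
imports the representation of AGM operators by total preorders, converts the
preorder into a ranking, and converts the ranking into a distribution.

We give a short, self-contained proof in which the distribution is written down
at once: \emph{the probability of a world is proportional to the largest number
of countermodels of a formula whose contraction admits that world}. One
extremal argument shows that this distribution represents the operator. No
preorder, transitivity check or recursive ranking is needed. In the same
setting, the same formula yields the representation theorems for revision and
for severe withdrawal.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

\noindent \emph{Belief Change} studies how an agent should give up a piece of
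information (contraction) or accept one that may conflict with what it believes
(revision). The AGM postulates~\cite{AGM85} are the standard requirements on
these operations.

A \emph{Knowledge Measure} (KM)~\cite{SC24} attaches to a formula an amount of
surprise, which grows as the probability of the formula drops. Straccia and
Casini contract a belief by keeping the least surprising of its minimal
successful weakenings. Their main theorem~\cite[Proposition~14]{SC24} says that
this construction gives all the AGM contractions and nothing else. The harder
half, recovering a distribution from an operator, rests on the representation
by total preorders of~\cite{CKM17,KM91}.

\paragraph{Contribution} We prove the theorem from the definitions, in the
setting of~\cite{SC24}: the alphabet is finite and the initial belief $\phi$ is
fixed. If $\phi^{\div}_{\alpha}$ denotes the contraction of $\phi$ by $\alpha$,
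we give a world $w$ the weight
\[
m(w)=\max\{\text{number of countermodels of }\alpha \mid
           w \text{ is a model of } \phi^{\div}_{\alpha}\}
\]
and normalise. Specifically, $(i)$ we show by a one-paragraph argument that
these weights determine the operator; $(ii)$ we deduce the theorem, both for
classical entailment and when some worlds are ruled out as impossible; and
$(iii)$ we obtain from the same weights the theorems for severe withdrawal and
revision~\cite[Propositions~17 and~19]{SC24}, each of which originally relied
on a further external result. The theorems are those of~\cite{SC24}; our
contribution is the proof.

Section~\ref{prelim} fixes the notation, Section~\ref{dist} constructs the
distribution, and Section~\ref{bc} applies it. Section~\ref{concl} compares the
argument with earlier ones. All proofs are in the appendix, and none uses a
result from the literature.

\section{Background}\label{prelim}

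\noindent Formulae are built over a finite alphabet $\Sigma$, whose set of
worlds is $\W$. For $X\subseteq\W$, $\digamma X$ is a formula whose models are
exactly the worlds in $X$. A set \emph{meets} another if they intersect, and
\emph{misses} it otherwise.

We fix a probability distribution $\pr$ on $\W$. The \emph{possible} worlds are
those in $\Wp=\{w\mid\pr(w)>0\}$, and $[\psi]^+$ is the set of possible models
of $\psi$. We write $\psi\Pent\chi$ if $[\psi]^+\subseteq[\chi]^+$, and
$\psi\Peq\chi$ if $[\psi]^+=[\chi]^+$. When $\Wp=\W$, these are classical
entailment and equivalence.

A distribution $\qr$ is \emph{admissible} if it has the same possible worlds as
$\pr$, and therefore the same entailment relation. For $A\subseteq\Wp$ we put
\[
\best_{\qr}(A)=\{w\in A\mid \qr(w)\geq\qr(v)\text{ for all }v\in A\}\ .
\]

Let $\qr(\psi)$ be the total probability of the models of $\psi$. A \emph{KM
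for $\qr$} is a map $\kappa$ from formulae to $[0,\infty]$ such that
\begin{description}
\item[(KM1)] $\kappa(\top)=0$ and $\kappa(\bot)=\infty$;
\item[(KM2)] $\qr(\psi)\leq\qr(\chi)$ implies $\kappa(\chi)\leq\kappa(\psi)$,
and likewise with both inequalities strict;
\item[(KM3)] $\kappa(\psi\land\chi)=\kappa(\psi)+\kappa(\chi)$ whenever
$\qr(\psi\land\chi)=\qr(\psi)\qr(\chi)$.
\end{description}
Every $\qr$ has a KM, namely $-\log_2\qr(\cdot)$. Beyond this, we shall only
use (KM2).

\section{From an operator to a distribution}\label{dist}

\noindent Each operator considered below will be viewed as a map on sets of
possible worlds. These maps have three properties in common.

\begin{definition}[Coherent map]\label{defcoh}
A map $F\colon 2^{\Wp}\to 2^{\Wp}$ is \emph{coherent} if, whenever
$\emptyset\neq A\subseteq B\subseteq\Wp$,
\begin{enumerate}
\item[(a)] $F(A)$ meets $A$;
\item[(b)] if $F(B)$ meets $A$, then $F(A)\subseteq F(B)$;
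\item[(c)] $A\cap F(B)\subseteq F(A)$.
\end{enumerate}
\end{definition}

\noindent For a coherent $F$ and $w\in\Wp$, define
\begin{equation}\label{weight}
\boxed{\ m(w)=\max\{\,|B| \mid B\subseteq\Wp,\ w\in F(B)\,\}\ ,\qquad
\qr_F(w)=\frac{m(w)}{\sum_{v\in\Wp}m(v)}\ }
\end{equation}
and let $\qr_F$ be $0$ outside $\Wp$. By (a) we have $w\in F(\{w\})$, so $m(w)$
is defined and positive. Thus $\qr_F$ is an admissible distribution.
Intuitively, a world is plausible if it is retained even when it has many
competitors.

\begin{proposition}\label{key}
If $F$ is coherent, then $\best_{\qr_F}(A)=A\cap F(A)$ for every
$A\subseteq\Wp$.
\end{proposition}

\section{KM-based belief change}\label{bc}

\noindent From now on, the belief $\phi$ is fixed and $K=[\phi]^+$. An operator
is a total map sending a formula $\alpha$ to the changed belief.

\subsection{Contraction}\label{contr}

\noindent An operator $\div$ is an \emph{AGM contraction} if it satisfies the
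postulates in the middle column below~\cite{CKM17,SC24}. Postulate $(\div4)$
says precisely that
\[
C([\neg\alpha]^+)=[\phi^{\div}_{\alpha}]^+
\]
is a well-defined map on the subsets of $\Wp$. The right column restates each
postulate for $C$, with $A=[\neg\alpha]^+$ and $B=[\neg\beta]^+$. Note that
$\alpha\land\beta$ corresponds to $A\cup B$, and that $\psi\not\Pent\alpha$ iff
$[\psi]^+$ meets $A$.
{\footnotesize
\[
\begin{array}{lll}
(\div1)&\phi\Pent\phi^{\div}_{\alpha}
       &K\subseteq C(A)\\
(\div2)&\phi\not\Pent\alpha\Rightarrow\phi^{\div}_{\alpha}\Peq\phi
       &K\text{ meets }A\Rightarrow C(A)=K\\
(\div3)&\top\not\Pent\alpha\Rightarrow\phi^{\div}_{\alpha}\not\Pent\alpha
       &A\neq\emptyset\Rightarrow C(A)\text{ meets }A\\
(\div4)&\alpha\Peq\beta\Rightarrow\phi^{\div}_{\alpha}\Peq\phi^{\div}_{\beta}
       &C\text{ is well defined}\\
(\div5)&\phi^{\div}_{\alpha}\land\alpha\Pent\phi
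       &C(A)\subseteq K\cup A\\
(\div6)&\phi^{\div}_{\alpha\land\beta}\Pent
        \phi^{\div}_{\alpha}\lor\phi^{\div}_{\beta}
       &C(A\cup B)\subseteq C(A)\cup C(B)\\
(\div7)&\phi^{\div}_{\alpha\land\beta}\not\Pent\alpha\Rightarrow
        \phi^{\div}_{\alpha}\Pent\phi^{\div}_{\alpha\land\beta}
       &C(A\cup B)\text{ meets }A\Rightarrow C(A)\subseteq C(A\cup B)
\end{array}
\]
}

If $\top\Pent\alpha$, the only \emph{remainder} of $\phi$ by $\alpha$ is
$\digamma K$. Otherwise, the remainders are the $\Pent$-minimal formulae among
the $\digamma[\psi]^+$ with $\phi\Pent\psi$ and $\psi\not\Pent\alpha$.

\begin{definition}[KM-contraction~\cite{SC24}]\label{defkm}
For a KM $\kappa$ for an admissible distribution,
$\phi^{\div_\kappa}_{\alpha}$ is the disjunction of the remainders of $\phi$ by
$\alpha$ on which $\kappa$ is least. A \emph{KM-contraction} is an operator
that agrees with some $\div_\kappa$, up to $\Peq$, on every $\alpha$.
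\end{definition}

\noindent The definition unfolds as follows (cf.~\cite[Proposition~9]{SC24}).

\begin{proposition}\label{normal}
Let $\kappa$ be a KM for an admissible $\qr$. Then
$[\phi^{\div_\kappa}_{\alpha}]^+=C_{\qr}([\neg\alpha]^+)$, where
\begin{equation}\label{cq}
C_{\qr}(A)=\begin{cases}
K&\text{if $K$ meets $A$,}\\
K\cup\best_{\qr}(A)&\text{otherwise.}
\end{cases}
\end{equation}
\end{proposition}

\noindent The postulates can be checked directly on Eq.~\ref{cq}.

\begin{proposition}\label{sound}
Every KM-contraction is an AGM contraction.
\end{proposition}

\noindent For the converse, we apply Eq.~\ref{weight} to the operator itself.

\begin{proposition}\label{complete}
The map $C$ of an AGM contraction is coherent, and $C=C_{\qr}$ for $\qr=\qr_C$.
\end{proposition}

\noindent As $\qr_C$ is admissible and has a KM,
Propositions~\ref{normal}--\ref{complete} give the main theorem.

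\begin{proposition}[Representation theorem]\label{main}
For every $\pr$ and $\phi$, an operator is an AGM contraction iff it is a
KM-contraction.
\end{proposition}

\begin{example}[Running example]\label{ex}
Let $\Sigma=\{a,b\}$, let $\pr$ be uniform and let $\phi=a\land b$. In the
manner of Dalal~\cite{Dalal88}, contract by $\alpha$ by adding to the world
$ab$ those countermodels of $\alpha$ that differ from it in the fewest letters.

The world $ab$ survives contraction by $\bot$, which has four countermodels.
The largest set of countermodels that lets in $a\bar b$, or $\bar ab$, is that
of $a\land b$, of size three. The world $\bar a\bar b$ enters only when it is
the sole countermodel. So the weights are $4,3,3,1$, and
\[
\qr_C(ab)=\tfrac4{11}\ ,\qquad
\qr_C(a\bar b)=\qr_C(\bar ab)=\tfrac3{11}\ ,\qquad
\qr_C(\bar a\bar b)=\tfrac1{11}\ .
\]
Eq.~\ref{cq} with this distribution returns the operator we started from. For
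instance, $\phi^{\div}_{a}\equiv b$.
\end{example}

\begin{remark}\label{quant}
As in~\cite[Proposition~13]{SC24}, the distribution is chosen after the belief.
This order cannot be reversed. In Example~\ref{ex}, $\phi^{\div}_a\equiv b$
forces $\qr(\bar ab)>\qr(\bar a\bar b)$. The same distance rule, applied to the
belief $a\land\neg b$, is again an AGM contraction and forces the opposite
inequality.
\end{remark}

\subsection{Contraction without recovery}\label{severe}

\noindent A \emph{severe withdrawal}~\cite{RP99,SC24} is an operator $\sev$
that satisfies $(\div1)$--$(\div4)$, $(\div7)$ and the two postulates below,
also shown for the map $D([\neg\alpha]^+)=[\phi^{\sev}_{\alpha}]^+$.
{\small
\[
\begin{array}{lll}
(\div2a)&\top\Pent\alpha\Rightarrow\phi^{\sev}_{\alpha}\Peq\phi
        &D(\emptyset)=K\\
(\div6a)&\top\not\Pent\alpha\Rightarrow
         \phi^{\sev}_{\alpha\land\beta}\Pent\phi^{\sev}_{\alpha}
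        &A\neq\emptyset\Rightarrow D(A\cup B)\subseteq D(A)
\end{array}
\]
}

\noindent A \emph{KM-severe withdrawal}~\cite{SC24} is given, up to $\Peq$ and
for some $\kappa$ as in Definition~\ref{defkm}, by $\digamma K$ if
$\top\Pent\alpha$ and by
\[
\bigwedge\{\beta\mid\phi^{\div_\kappa}_{\alpha\land\beta}\Pent\beta\}
\]
otherwise, with one $\beta$ taken from each equivalence class.

\begin{proposition}\label{mainsev}
For every $\pr$ and $\phi$, an operator is a severe withdrawal iff it is a
KM-severe withdrawal. The distribution may be taken to be $\qr_D$.
\end{proposition}

\subsection{Belief revision}\label{rev}

\noindent An \emph{AGM revision} is an operator $\star$ that satisfies the
following postulates~\cite{CKM17,SC24}. This time
$R([\alpha]^+)=[\phi^{\star}_{\alpha}]^+$, $A=[\alpha]^+$ and $B=[\beta]^+$.
{\footnotesize
\[
\begin{array}{lll}
(\star1)&\phi\land\alpha\Pent\phi^{\star}_{\alpha}
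        &K\cap A\subseteq R(A)\\
(\star2)&\phi\not\Pent\neg\alpha\Rightarrow
         \phi^{\star}_{\alpha}\Peq\phi\land\alpha
        &K\text{ meets }A\Rightarrow R(A)=K\cap A\\
(\star3)&\phi^{\star}_{\alpha}\Pent\alpha
        &R(A)\subseteq A\\
(\star4)&\alpha\Peq\beta\Rightarrow
         \phi^{\star}_{\alpha}\Peq\phi^{\star}_{\beta}
        &R\text{ is well defined}\\
(\star5)&\alpha\not\Pent\bot\Rightarrow\phi^{\star}_{\alpha}\not\Pent\bot
        &A\neq\emptyset\Rightarrow R(A)\neq\emptyset\\
(\star6)&\phi^{\star}_{\alpha}\land\beta\Pent\phi^{\star}_{\alpha\land\beta}
        &R(A)\cap B\subseteq R(A\cap B)\\
(\star7)&\phi^{\star}_{\alpha}\not\Pent\neg\beta\Rightarrow
         \phi^{\star}_{\alpha\land\beta}\Pent\phi^{\star}_{\alpha}\land\beta
        &R(A)\text{ meets }B\Rightarrow R(A\cap B)\subseteq R(A)\cap B
\end{array}
\]
}

\noindent A \emph{KM-revision} is given, up to $\Peq$, by
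$\phi^{\div_\kappa}_{\neg\alpha}\land\alpha$ for some $\kappa$ as in
Definition~\ref{defkm}.

\begin{proposition}\label{mainrev}
For every $\pr$ and $\phi$, an operator is an AGM revision iff it is a
KM-revision. The distribution may be taken to be $\qr_R$.
\end{proposition}

\section{Conclusions, related and future work}\label{concl}

\noindent For a fixed belief over a finite alphabet, one closed formula,
Eq.~\ref{weight}, supplies the distribution behind any AGM contraction, severe
withdrawal or AGM revision.

\paragraph{Closely related work}
The proof in~\cite{SC24} quotes the preorder representation of Caridroit,
Konieczny and Marquis~\cite{CKM17}, the contraction counterpart of that of
Katsuno and Mendelzon~\cite{KM91}. The latter is proved by defining a relation
from two-world inputs, checking that it is total and transitive, and showing
that its minima match the operator. Two further constructions in~\cite{SC24}
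then produce ranks and probabilities. Proposition~\ref{key} takes the place of
all these steps. It also replaces the appeal to Rott and Pagnucco~\cite{RP99}
for severe withdrawal and to~\cite{AGM85} for revision.

The content of Proposition~\ref{key} is classical. It is a numerical form of
Arrow's theorem on rational choice functions~\cite{Arrow59}, a subject
connected to contraction by Rott~\cite{Rott93}. Reading the postulates on sets
of worlds goes back to Grove~\cite{Grove88}; see~\cite{GMR26} for a recent
treatment. Comparing two inputs through their union is a familiar step in
Grove's construction and in that of Lehmann and Magidor~\cite{LM92}. In
hindsight, $m(w)$ is the number of possible worlds no more probable than $w$,
which is the textbook utility function of a finite preorder. Alternatives are
also scored by the menus from which they are chosen in~\cite{CH12}, using sums
and for a different purpose. We know of no earlier proof that defines the
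weight by the maximum in Eq.~\ref{weight} and so dispenses with the preorder.

The nearest argument we know is the folklore one that selects the best worlds,
deletes them, and repeats. It too avoids transitivity, and it ends with the
same use of (b) and (c) as ours. However, it needs a recursion, a check that
the recursion exhausts the worlds, and a conversion of levels into weights.
Eq.~\ref{weight} needs none of the three.

\paragraph{Future work} We have used that there are finitely many worlds and
that every set of them is definable. In other logics, even transitive
representations may fail to exist~\cite{FRS21}. It would be interesting to know
how much of Eq.~\ref{weight} survives there.

\appendix
\section{Proofs}\label{proofs}

\again{key}{If $F$ is coherent, then $\best_{\qr_F}(A)=A\cap F(A)$.}
\begin{proof}
We may assume $A\neq\emptyset$. Consider the sets $B$ such that $F(B)$ meets
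$A$; by (a), $A$ is one of them. By the definition of $m$, their largest size
is the maximum of $m$ on $A$, and $\best_{\qr_F}(A)$ is the union of the sets
$A\cap F(B)$ over the $B$ of that size. Take any such $B$. By (a), $F(A\cup B)$
meets $A$ or $B$. If it meets $B$, then by (b) it includes $F(B)$, so it meets
$A$ in either case. As $B$ has the largest size, $A\cup B=B$. Now (b) and (c)
give $A\cap F(B)=A\cap F(A)$.
\end{proof}

\again{normal}{If $\kappa$ is a KM for an admissible $\qr$, then
$[\phi^{\div_\kappa}_{\alpha}]^+=C_{\qr}([\neg\alpha]^+)$.}
\begin{proof}
Let $A=[\neg\alpha]^+$. If $A=\emptyset$, both sides are $K$. Otherwise the
remainders correspond to the minimal subsets of $\Wp$ that include $K$ and meet
$A$. If $K$ meets $A$, the only one is $K$. If not, they are the sets
$K\cup\{w\}$ with $w\in A$, of probability $\qr(\phi)+\qr(w)$. By (KM2),
$\kappa$ is least exactly on those with $w\in\best_{\qr}(A)$.
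\end{proof}

\again{sound}{Every KM-contraction is an AGM contraction.}
\begin{proof}
Postulates $(\div1)$--$(\div5)$ are immediate from Eq.~\ref{cq}.

For $(\div6)$, by $(\div1)$ it suffices to consider
$w\in C_{\qr}(A\cup B)\setminus K$. Then $K$ misses $A\cup B$ and
$w\in\best_{\qr}(A\cup B)$. So $w$ is also best in whichever of $A,B$ contains
it, and $w\in C_{\qr}(A)\cup C_{\qr}(B)$.

For $(\div7)$, let $w\in A\cap C_{\qr}(A\cup B)$. If $K$ meets $A$, then
$C_{\qr}(A)=K\subseteq C_{\qr}(A\cup B)$. Otherwise $w\notin K$, so again $K$
misses $A\cup B$ and $w\in\best_{\qr}(A\cup B)$. Since $w\in A$, we get
$\best_{\qr}(A)\subseteq\best_{\qr}(A\cup B)$, and hence
$C_{\qr}(A)\subseteq C_{\qr}(A\cup B)$.
\end{proof}

\again{complete}{The map $C$ of an AGM contraction is coherent, and
$C=C_{\qr}$ for $\qr=\qr_C$.}
\begin{proof}
Conditions (a) and (b) are $(\div3)$ and $(\div7)$. For (c), let
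$A\subseteq B$. By $(\div6)$, and then $(\div5)$ and $(\div1)$,
\[
C(B)\subseteq C(A)\cup C(B\setminus A)\subseteq C(A)\cup(B\setminus A)\ ,
\]
so $A\cap C(B)\subseteq C(A)$.

Now take any $A$. If $K$ meets $A$, then $C(A)=K=C_{\qr}(A)$ by $(\div2)$.
Otherwise $(\div1)$, $(\div5)$ and Proposition~\ref{key} give
\[
C(A)=K\cup(A\cap C(A))=K\cup\best_{\qr}(A)=C_{\qr}(A)\ .\qedhere
\]
\end{proof}

\noindent This completes the proof of Proposition~\ref{main}. In the two
remaining proofs we use that every $C_{\qr}$ is coherent, by
Propositions~\ref{sound} and~\ref{complete}.

\again{mainsev}{An operator is a severe withdrawal iff it is a KM-severe
withdrawal. The distribution may be taken to be $\qr_D$.}
\begin{proof}
We first compute the map $D_{\qr}$ of the KM-severe withdrawal based on $\qr$.
By definition $D_{\qr}(\emptyset)=K$. For $A\neq\emptyset$, a possible world
$w$ lies outside $D_{\qr}(A)$ iff $C_{\qr}(A\cup B)$ misses $B$ for some
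$B\ni w$. For such a $B$, the set $C_{\qr}(A\cup B)$ meets $A$ by (a), and so
includes $C_{\qr}(A\cup\{w\})$ by (b). Hence $B=\{w\}$ serves as well, and
$w\in D_{\qr}(A)$ iff $w\in C_{\qr}(A\cup\{w\})$. Put $u(w)=2$ on $K$ and
$u(w)=\qr(w)$ elsewhere. Eq.~\ref{cq} then yields
\begin{equation}\label{dq}
D_{\qr}(A)=\{w\in\Wp\mid u(w)\geq\max\nolimits_{v\in A}u(v)\}
\qquad(A\neq\emptyset)\ .
\end{equation}
Postulates $(\div1)$--$(\div4)$ and $(\div2a)$ are now immediate. Postulate
$(\div6a)$ holds because the threshold in Eq.~\ref{dq} cannot drop when $A$
grows. Postulate $(\div7)$ holds because $A$ and $A\cup B$ have the same
threshold when $D_{\qr}(A\cup B)$ meets $A$.

Conversely, the map $D$ of a severe withdrawal is coherent by $(\div3)$,
$(\div7)$ and $(\div6a)$. Let $\qr=\qr_D$. Both $D(A)$ and $D_{\qr}(A)$ include
$K$, and both equal $K$ if $A$ is empty or meets $K$. So let $A\neq\emptyset$
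miss $K$, and let $w\in\Wp\setminus K$. By (a), $D(A\cup\{w\})$ contains $w$ or
meets $A$, and in the latter case it includes $D(A)$ by (b). Thus $w\in D(A)$
implies $w\in D(A\cup\{w\})$, and the converse holds by $(\div6a)$. By
Proposition~\ref{key} and Eq.~\ref{dq},
\[
w\in D(A)\iff w\in\best_{\qr}(A\cup\{w\})\iff w\in D_{\qr}(A)\ .\qedhere
\]
\end{proof}

\again{mainrev}{An operator is an AGM revision iff it is a KM-revision. The
distribution may be taken to be $\qr_R$.}
\begin{proof}
By Proposition~\ref{normal}, the KM-revision based on $\qr$ has the map
$R_{\qr}(A)=A\cap C_{\qr}(A)$. This is $K\cap A$ if $K$ meets $A$, and
$\best_{\qr}(A)$ otherwise, which gives $(\star1)$--$(\star5)$. Postulates
$(\star6)$ and $(\star7)$ are trivial if $A\cap B=\emptyset$. Otherwise they
follow from (c) and (b), respectively, applied to $C_{\qr}$ and the pair
$A\cap B\subseteq A$.

Conversely, the map $R$ of an AGM revision satisfies (a) by $(\star3)$ and
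$(\star5)$, (b) by $(\star7)$, and (c) by $(\star6)$. Let $\qr=\qr_R$. If $K$
meets $A$, then $R(A)=K\cap A=R_{\qr}(A)$ by $(\star2)$. Otherwise $(\star3)$
and Proposition~\ref{key} give $R(A)=A\cap R(A)=\best_{\qr}(A)=R_{\qr}(A)$.
\end{proof}

\end{document}
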